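# Linear Time-Invariant Quasi-Covert Attacks with an Inexact Model Can Require $N^{1-o(1)}$ Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-covert cyber attack of Taheri, Khorasani, Shames and Meskin hides a hijacked team of agents from the rest of a consensus network. It compromises only the boundary links of the team, but it uses the exact agent model. We study how many more links are needed without this knowledge. The network has $N$ identical agents and a Riccati-based protocol whose coupling gain is at least $\mu\ge1$ times the standard threshold. As in the quasi-covert attack, the adversary is linear time-invariant and does not rely on the response of the team.

We construct an unweighted digraph of unstable first-order agents and a team with 16 boundary links. An adversary who knows the time constant of the agents to within $1/N$, and everything else exactly, must compromise $\Omega(N/(\mu^2\log^7N))$ links merely to keep the residuals bounded. Conversely, on every digraph with a spanning tree, $4+36N/\mu$ additional links suffice without the agent model. None are needed if the team contains no root or the graph is undirected. For fixed $\mu$, the two bounds match up to a polylogarithmic factor.

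## I. Introduction

Consensus protocols coordinate multi-agent systems (MAS) such as vehicle formations and power networks. In observer-based protocols [2], each agent sends its output and its state estimate to its neighbors. An adversary who controls a link can read and replace these messages, so the number of links that an attack needs is a basic measure of security.

The resources of an adversary are commonly divided into model knowledge, disclosure and disruption [3]. Covert attacks use a model of the plant to cancel their own traces [4]. For MAS, the *quasi-covert cyber attack* was introduced in [1]. The adversary hijacks a team, simulates a healthy copy of it, and sends the simulated messages to the other agents. Only the links that enter or leave the team are compromised, but all parameters must be known [1, Assumption 5].

Perfectly undetectable attacks have been related to vertex separators in [5]. The robust security index of [6] gives a separator lower bound for an attacker who knows only the structure of the system. These results require the attack to leave no trace at all, whereas in [1] residuals need only converge to zero. In another direction, [7] identifies the model online before attacking. To our knowledge, no earlier result bounds from below the number of additional links that a fixed attack with an inexact model needs in the setting of [1].

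In this paper, we ask how far the knowledge assumption of [1] can be removed, and we make three contributions.

First, we observe that the assumption is unnecessary for teams without roots, which is the case treated in [1], and for undirected graphs. This is an application of Kron reduction [8], [9].

Second, we show that on every digraph with a spanning tree, $O(1+N/\mu)$ additional links replace all knowledge of the agent model. Here $\mu$ is the gain margin of the protocol. The proof iterates the random root sets of [10].

Third, and this is the main result, we show that for fixed $\mu$ the second bound is optimal up to logarithmic factors among linear time-invariant (LTI) attacks. On a suitable digraph, an uncertainty of $1/N$ in one parameter raises the number of links from 16 to $N^{1-o(1)}$. The adversary may choose the links and use filters of any order and gain.

The construction exploits the weak relation between connectivity and spectrum in digraphs, which has been studied in [11], [12]. It is in the spirit of the realization theory for nonnegative matrices [13]. It uses Brauer's rank-one shift [14] and dyadic trees as in [15]. Parameter uncertainty is handled by a conformal map of a slit plane, an idea from the gain margin problem [16].

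## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a simple unweighted digraph on a set $\mathcal V$ of $N\ge2$ agents. Agent $i$ *listens to* $j$ if there is a link from $j$ to $i$. The set of such $j$ is $\mathcal N_i$, and $d_i=|\mathcal N_i|$. The Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, and $L_{\mathcal S}$ is its principal submatrix on $\mathcal S$. A *root* is an agent with a directed path to every agent.

**Assumption 1.** $\mathcal G$ contains a directed spanning tree.

This holds if and only if $\dim\ker L=1$. Zero is then a simple eigenvalue of $L$. The least real part $\gamma$ of the other eigenvalues is positive.

Write $\lambda_{\min}(X)$ for the least real part of an eigenvalue of $X$. Adding a nonnegative diagonal matrix to $L_{\mathcal S}$ gives an M-matrix. We use the following facts about an M-matrix $X$ [17].

- Its principal minors and its adjugate are nonnegative.
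- Passing to a principal submatrix does not decrease $\lambda_{\min}$.
- If $X$ is nonsingular, then $X^{-1}\ge0$, the spectral radius of $X^{-1}$ is $1/\lambda_{\min}(X)$, and the Schur complements of $X$ are nonsingular M-matrices.

### B. Model of MAS and Consensus Protocol

We use the model of [1], [2], with a sign absorbed in $K$:

$$
\begin{aligned}
\dot x_i&=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad u_i=cK\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i),\\
\dot{\hat x}_i&=A\hat x_i+Bu_i-cF\sum_{j\in\mathcal N_i}\big[(y_j-C\hat x_j)-(y_i-C\hat x_i)\big].
\end{aligned}\tag{1}
$$

The triple $(A,B,C)$ is controllable and observable. The message of agent $i$ is $\xi_i=(y_i,\hat x_i)$. A set of agents *reaches consensus* if $\xi_i-\xi_j\to0$ for all its members $i,j$.

**Assumption 2 (margin $\mu\ge1$).** The coupling gain satisfies $c\ge\mu/(2\gamma)$. Moreover, $K=R_1^{-1}B^\top P_1$ and $F=P_2C^\top R_2^{-1}$, where $P_k,Q_k,R_k$ are positive definite and

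$$
A^\top P_1+P_1A+Q_1=K^\top R_1K,\qquad AP_2+P_2A^\top+Q_2=FR_2F^\top .
$$

The case $\mu=1$ is the Riccati design of [2], which is adopted in [1]. The next lemma is the standard argument for this design.

**Lemma 1.** Let Assumption 2 hold, and replace $L$ in (1) by a real square matrix $X$. If $\lambda_{\min}(X)\ge\gamma/\mu$, all states converge to zero. If instead $X\mathbf 1=0$, zero is a simple eigenvalue, and the other eigenvalues have real part at least $\gamma/\mu$, the agents reach consensus.

*Proof.* Use the coordinates $(\hat x_i,x_i-\hat x_i)$ and triangularize $X$, working modulo $\mathbf 1$ in the second case. The diagonal blocks are $A-\sigma BK$ and $A-\sigma FC$ with $\operatorname{Re}\sigma\ge1/2$. The first is Hurwitz because

$$
(A-\sigma BK)^*P_1+P_1(A-\sigma BK)=-Q_1-(2\operatorname{Re}\sigma-1)K^\top R_1K .
$$

The second is Hurwitz by duality. ∎

## III. Problem Formulation

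### A. Cyber Attacks on MAS and Residual Generation

Partition $\mathcal V$ into a hijacked *team* $V_{\rm a}$ and the remaining agents $V_{\rm nc}$, both nonempty. Accordingly,

$$
L=\begin{bmatrix}L_{\rm nc}&l_{\rm nca}\\ l_{\rm anc}&L_{\rm a}\end{bmatrix}.
$$

Links between the two sets, in either direction, are *boundary links*. Agent $i$ receives $\xi_{ji}$ from $j$ and uses it in (1). On an uncompromised link, $\xi_{ji}=\xi_j$. We combine the two residuals of [1, (5), (6)] into

$$
res_i(t)=\sum_{j\in\mathcal N_i}\|\xi_{ji}(t)-\xi_i(t)\| .
$$

**Definition 1.** An *LTI attack* compromises a set of links that includes all boundary links. The messages delivered to $V_{\rm nc}$ on these links are the outputs of a finite-dimensional LTI state-space system, with feedthrough allowed. Its inputs are the messages sent by $V_{\rm nc}$ on these links. A signal that does not depend on the states of $V_{\rm nc}$ may be added to the outputs.

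**Definition 2.** The attack *conceals* $V_{\rm a}$ if, for all initial states of the agents, $V_{\rm nc}$ reaches consensus and $res_i(t)\to0$ for every $i\in V_{\rm nc}$.

Under Definition 1, the team may be driven in any way without affecting $V_{\rm nc}$.

**Remark 1.** The quasi-covert attack [1, Lemma 3] is an LTI attack on the boundary links alone. The simulated team and $V_{\rm nc}$ together obey the attack-free equations. Hence, with the exact model, this attack conceals any team, whether or not the team contains a root.

**Remark 2.** Definition 1 excludes adversaries who identify the model online, as in [7]. It also excludes attacks that keep the team in the loop. For example, negating all boundary messages gives bipartite consensus [18] with vanishing residuals, but this relies on the team continuing to follow (1).

### B. Objectives

The adversary knows $\mathcal G$, $V_{\rm a}$ and $\mu$. Our first objective is to find one attack that uses few links and conceals $V_{\rm a}$ for every model satisfying Assumption 2. Our second objective is a nearly matching lower bound that holds even if the model is almost known. The attacks below are designed against $res_i$, and we do not consider the separate event-triggered detector of [1].

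## IV. Concealment Without Knowledge of the Model

We call an attack *model-free* if every forged message is a linear combination of current intercepted messages, with scalar coefficients that depend only on $\mathcal G$, $V_{\rm a}$ and $\mu$.

### A. Non-Root Teams and Undirected Graphs

**Theorem 1.** Let Assumption 1 hold. If $V_{\rm a}$ contains no root, or if $\mathcal G$ is undirected, then a model-free attack on the boundary links conceals $V_{\rm a}$ for every model satisfying Assumption 2.

*Proof.* In both cases $V_{\rm nc}$ contains a root, so $L_{\rm a}$ is nonsingular. The matrix $\Pi=-L_{\rm a}^{-1}l_{\rm anc}$ is row stochastic. Its nonzero columns belong to agents that transmit on boundary links. On each link from $j\in V_{\rm a}$ to $V_{\rm nc}$, deliver $\sum_k\Pi_{jk}\xi_k$. Then $V_{\rm nc}$ obeys (1) with the matrix

$$
X=L_{\rm nc}-l_{\rm nca}L_{\rm a}^{-1}l_{\rm anc},\qquad X\mathbf 1=0 .
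$$

Suppose that $V_{\rm a}$ contains no root. Roots listen only to roots, so $L$ is block triangular. It has a root block and a non-root block $L_{\rm f}$ with $\lambda_{\min}(L_{\rm f})\ge\gamma$. The matrix $X$ has the same root block. Its other block, if present, is the Schur complement of $L_{\rm a}$ in $L_{\rm f}$. The inverse of that block is a principal submatrix of $L_{\rm f}^{-1}\ge0$, so it has spectral radius at most $1/\gamma$. The block therefore has $\lambda_{\min}\ge\gamma$.

Suppose that $\mathcal G$ is undirected. For $x\perp\mathbf 1$, put $\tilde x=(x,\Pi x)$. As in [8],

$$
x^\top Xx=\tilde x^\top L\tilde x\ge\gamma\min_a\|\tilde x-a\mathbf 1\|^2\ge\gamma\|x\|^2 .
$$

In both cases Lemma 1 gives consensus. The residuals vanish because $\Pi$ is row stochastic. ∎

### B. Arbitrary Teams

**Lemma 2.** Under Assumption 1, for every $q>0$ there is a set $\mathcal R\subseteq\mathcal V$ with

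$$
|\mathcal R|\le2+2Nq/\gamma,\qquad \lambda_{\min}(L_{\mathcal V\setminus\mathcal R})\ge q/8 .
$$

The second inequality is vacuous if $\mathcal R=\mathcal V$.

*Proof.* Consider the random walk with generator $-L$. Let $h_{\mathcal S}(i)$ be its mean exit time from $\mathcal S$ when started at $i$. This is zero outside $\mathcal S$. On $\mathcal S$ it equals $L_{\mathcal S}^{-1}\mathbf 1$ whenever $L_{\mathcal S}$ is nonsingular.

Following [10], draw $\mathcal R\subseteq\mathcal S$ with probability $q^{|\mathcal R|}\det L_{\mathcal S\setminus\mathcal R}/\det(qI+L_{\mathcal S})$. For $i\in\mathcal S$, Cramer's rule and expansion in $q$ give $\Pr(i\in\mathcal R)=q[(qI+L_{\mathcal S})^{-1}]_{ii}$ and

$$
\sum_{\mathcal R\subseteq\mathcal S\setminus\{i\}}q^{|\mathcal R|}\big[\operatorname{adj}(L_{\mathcal S\setminus\mathcal R})\mathbf 1\big]_i=\det(qI+L_{\mathcal S})\,\big[(qI+L_{\mathcal S})^{-1}\mathbf 1\big]_i .
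$$

All terms are nonnegative and $(qI+L_{\mathcal S})^{-1}\mathbf 1\le\mathbf 1/q$. Hence $\mathbb E\,h_{\mathcal S\setminus\mathcal R}(i)\le1/q$.

We now iterate to control all starting points at once. Put $\mathcal S_0=\mathcal V$ and $q_j=2^jq$. Draw $\mathcal R_j\subseteq\mathcal S_j$ with parameter $q_j$, and let

$$
\mathcal S_{j+1}=\{i:\ h_{\mathcal S_j\setminus\mathcal R_j}(i)>4/q_j\}.
$$

By Markov's inequality, $\Pr(i\in\mathcal S_j)\le4^{-j}$, so the process ends almost surely. Also $(q_jI+L_{\mathcal S_j})^{-1}\le(qI+L)^{-1}$ entrywise on $\mathcal S_j$. Thus $\mathcal R=\bigcup_j\mathcal R_j$ satisfies

$$
\mathbb E|\mathcal R|\le\sum_{j\ge0}4^{-j}2^jq\operatorname{tr}(qI+L)^{-1}\le2(1+Nq/\gamma).
$$

Fix a terminating outcome that meets this bound. From $\mathcal S_j\setminus\mathcal S_{j+1}$, the walk reaches $\mathcal R_j$ or leaves $\mathcal S_j$ in mean time at most $4/q_j$. By induction on $j$, it reaches $\mathcal R$ from any agent in mean time at most $\sum_j4/q_j=8/q$. Therefore $\|L_{\mathcal V\setminus\mathcal R}^{-1}\|_\infty\le8/q$, and the lemma follows. ∎

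**Theorem 2.** Let Assumption 1 hold. For every team, some model-free attack on the boundary links and at most $4+36N/\mu$ other links conceals the team for every model satisfying Assumption 2.

*Proof.* By Theorem 1 we may assume that $V_{\rm a}$ contains a root. Every agent of $V_{\rm nc}$ then has an incoming link. Apply Lemma 2 with $q=9\gamma/\mu$, so that $|\mathcal R|\le2+18N/\mu$.

Let $D_{\mathcal R}$ be the diagonal indicator matrix of $\mathcal R$. As $g\to\infty$, exactly $|\mathcal R|$ eigenvalues of $L+gD_{\mathcal R}$ have real part tending to $+\infty$. The others converge to the eigenvalues of $L_{\mathcal V\setminus\mathcal R}$. Fix $g$ with $\lambda_{\min}(L+gD_{\mathcal R})\ge\gamma/\mu$.

Let $\mathcal R'$ consist of the agents in $\mathcal R\cap V_{\rm nc}$ that have an outgoing link. Replace all messages from $V_{\rm a}$ to $V_{\rm nc}$ by zero. For each $i\in\mathcal R'$, read $\xi_i$ on one outgoing link and add $-g\xi_i$ on one incoming link. This uses at most $2|\mathcal R|$ additional links, and $V_{\rm nc}$ obeys (1) with $X=L_{\rm nc}+gD_{\mathcal R'}$.

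An agent $i$ with no outgoing link contributes the eigenvalue $d_i>0$ to both $X$ and $L$, so $d_i\ge\gamma$. The block of $X$ on the other agents is a principal submatrix of $L+gD_{\mathcal R}$. Hence $\lambda_{\min}(X)\ge\gamma/\mu$, and Lemma 1 completes the proof. ∎

**Remark 3.** This attack drives $V_{\rm nc}$ to the zero trajectory. To avoid that, choose $i_0\in V_{\rm nc}$ with an outgoing link and deliver $\xi_{i_0}$ on all its incoming links. Then apply the attack to the differences $\xi_i-\xi_{i_0}$. These are governed by a principal submatrix of $X$, so $V_{\rm nc}$ follows the free motion of $i_0$. The cost is at most $d_{i_0}+1$ further links.

## V. A Lower Bound on the Number of Compromised Links

Consider the scalar models

$$
A=B=1/T,\qquad C=1,\qquad K=3,\qquad F=3/T,\qquad |T-1|\le1/N. \tag{2}
$$

They satisfy the Riccati equations with $R_1=R_2=1$, $P_1=3T$, $Q_1=3$, $P_2=3/T$ and $Q_2=3/T^2$. For these models, (1) becomes

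$$
T\dot\xi_i=\xi_i+3c\,\Gamma\sum_{j\in\mathcal N_i}(\xi_{ji}-\xi_i),\qquad \Gamma=\begin{bmatrix}0&1\\-1&2\end{bmatrix}=I+\Gamma_0, \tag{3}
$$

where $\Gamma_0$ has rank one and $\Gamma_0^2=0$.

**Theorem 3.** There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let $\mu\ge1$ and $N\ge2$ satisfy $N\ge\kappa_0\mu^2\log^7N$. Then there are an unweighted digraph on $N$ agents, a team with 16 boundary links, and a gain $c$ such that:

1. Assumptions 1 and 2 hold for all models (2).
2. For every LTI attack on fewer than $\kappa_1N/(\mu^2\log^7N)$ links, some model (2) and some initial state make a residual in $V_{\rm nc}$ unbounded.

In the construction, $V_{\rm nc}$ contains many long feedback loops whose slow modes nearly coincide. The team is a high-order controller that removes all these modes (Lemmas 3 and 4). Without the team, constant gains on few links cannot remove them all (Lemma 5). The uncertainty in $T$ prevents dynamic filters from doing better (Lemma 6).

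### A. Construction of the Network

Let $H$ be the least power of two with $H\ge N$. Put $\eta=H^{-10}$ and $r=30\log_2H$, so that $2^{-r}=\eta^3$. Let $\ell$ be the least power of two with $\ell\ge\mu(r+1)^2$. Let $n$ be the largest power of two with $C_0n\ell r^2\le N$, where $C_0$ is a large absolute constant. Set

$$
\theta=1-1/\ell,\qquad m=(r+1)\ell,\qquad M=8n\ell .
$$

Then

$$
n/m=\Theta\big(N/(\mu^2\log^7N)\big). \tag{4}
$$

By the choice of $\kappa_0$, we may take $N$ and $n/m$ larger than any given absolute constant.

Let $0=e_1<\dots<e_n<H^3$ be the integers in the $n/4$ *groups*

$$
iH^2+\{0,\ H,\ H+1,\ 2H\},\qquad 0\le i<n/4 .
$$

Put $\varepsilon_j=\eta^2(H^8+e_j)$. These are distinct multiples of $\eta^2$, and $\sum_j\varepsilon_j\le\eta/4$.

We first define a signed matrix $E$, whose indices are called *sites*. Its nonzero entries are as follows.

- For $1\le j\le n$, loop $j$ has sites $\mathsf t_{j,0},\dots,\mathsf t_{j,\ell-1}$. For $i\ge1$, row $\mathsf t_{j,i}$ has entry $1$ at $\mathsf t_{j,i-1}$. Row $\mathsf t_{j,0}$ has $\varepsilon_j$ at $\mathsf t_{j,\ell-1}$ and $1/n$ at $\mathsf u_0$.
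- The summing site $\mathsf s$ has entry $1/n$ at every $\mathsf t_{j,0}$.
- Two delay lines have sites $\mathsf u_i,\mathsf v_i$ for $0\le i<M$. For $i\ge1$, row $\mathsf u_i$ has $1$ at $\mathsf u_{i-1}$ and row $\mathsf v_i$ has $1$ at $\mathsf v_{i-1}$. Row $\mathsf v_0$ has $1$ at $\mathsf s$.
- An accumulator has sites $\mathsf f_j$ for $0\le j<M$, where $\mathsf f_0=\mathsf u_0$. Row $\mathsf f_j$ has $\alpha_{ij}$ at $\mathsf u_i$ and $\beta_{ij}$ at $\mathsf v_i$ for every $i$. If $j<M-1$, it also has $\eta$ at $\mathsf f_{j+1}$.

**Lemma 3.** One can choose $\alpha_{ij},\beta_{ij}\in\eta^2\mathbb Z\cap[-\eta,\eta]$ so that all eigenvalues of $E$ have modulus less than $1/2$.

*Proof.* Define

$$
p=\prod_j(1-\varepsilon_jw^\ell),\qquad p_j=\prod_{i\ne j}(1-\varepsilon_iw^\ell),\qquad q=n^{-2}w^3\sum_jp_j,
$$

$$
a=1-\sum_{i,j}\alpha_{ij}\eta^jw^{i+j+1},\qquad b=\sum_{i,j}\beta_{ij}\eta^jw^{i+j+1}.
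$$

The sites other than $\mathsf u_0$ and the $\mathsf t_{j,0}$ form an acyclic graph. Eliminating them gives

$$
\det(I-wE)=\det\begin{bmatrix}a&-(w^2b/n)\mathbf 1^\top\\-(w/n)\mathbf 1&\operatorname{diag}(1-\varepsilon_jw^\ell)\end{bmatrix}=ap-bq .
$$

For $1\le t\le M$, expansion in base $1/\eta$ shows that the coefficients of $w^t$ in $a$ and $b$ can be any elements of $\eta^{t+1}\mathbb Z\cap[-\eta,\eta]$. Different values of $t$ use different parameters.

We solve $ap-bq=1$ exactly and then round. Let $\pi_j=\prod_{i\ne j}(1-\varepsilon_i/\varepsilon_j)$, and put

$$
b^\circ=-n^2w^{5n\ell-3}\sum_j\varepsilon_j^{5n}\pi_j^{-2}p_j,\qquad a^\circ=(1+b^\circ q)/p .
$$

The roots of $p$ are simple, and $b^\circ q=-1$ at each of them. Thus $a^\circ$ is a polynomial with $a^\circ(0)=1$. Both $a^\circ$ and $b^\circ$ have degree at most $6n\ell<M$.

Let $\|\cdot\|_1$ be the sum of the absolute values of the Taylor coefficients. We have $\|p\|_1,\|p_j\|_1,\|q\|_1\le2$, $\|1/p-1\|_1\le\eta/2$, and $|\pi_j|\ge\eta^{2(n-1)}$. Consequently,

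$$
\|b^\circ\|_1\le2n^3\eta^{n+4}\le\eta^3,\qquad \|a^\circ-1\|_1\le\eta/2+4\eta^3\le\eta .
$$

For $t\ge1$, round the coefficients of $w^t$ in $a^\circ,b^\circ$ toward zero to multiples of $\eta^{t+1}$. This gives realizable polynomials $a,b$.

Coefficients of degree below $4n\ell$ do not change. Indeed, in these degrees $b^\circ$ vanishes and $a^\circ$ agrees with $1/p$. The only terms of $1/p$ are multiples of $w^{i\ell}$, with coefficients in $\eta^{2i}\mathbb Z\subseteq\eta^{i\ell+1}\mathbb Z$.

For $|w|\le2$, it follows that $|a-a^\circ|$ and $|b-b^\circ|$ are at most $(2\eta)^{4n\ell}$, while $|p|,|q|\le2^{n\ell+1}$. Hence $|\det(I-wE)-1|<1$ on this disk, which proves the lemma. ∎

*A stochastic matrix.* Add a site $\mathsf o$. Let $\nu$ be the uniform probability vector on the $2M$ sites $\mathsf u_i,\mathsf v_i$, and put

$$
P_0=\theta\begin{bmatrix}E&\mathbf 1-E\mathbf 1\\0&1\end{bmatrix}+(1-\theta)\mathbf 1\nu^\top .
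$$

The rows of $E$ sum to at most one. Its negative entries are at least $-\eta$ and lie in columns where $(1-\theta)\nu$ equals $1/(2M\ell)\ge\eta$. Thus $P_0$ is row stochastic. Passing to the quotient by $\mathbf 1$ shows that its eigenvalues are $1$ and those of $\theta E$.

Next add a relay site $\mathsf c$. Append a zero column $\mathsf c$ to $P_0$. In the rows $\mathsf t_{j,i}$ and $\mathsf s$, replace the term $(1-\theta)\nu^\top$ by the single entry $1-\theta$ in this column. Call the result $Y$, and set

$$
P=\begin{bmatrix}I\\ \nu^\top\end{bmatrix}Y,\qquad\text{noting that}\qquad Y\begin{bmatrix}I\\ \nu^\top\end{bmatrix}=P_0 .
$$

The matrix $P$ is row stochastic and has the same nonzero eigenvalues as $P_0$. So $1$ is a simple eigenvalue, and all others have modulus less than $1/2$. The order of $P$ is $O(n\ell)$. Its entries are multiples of $\eta^2/(2M\ell)$, and hence of $2^{-r}$.

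*An unweighted graph.* A *cell* is an ordered pair of agents. A cell *averages* two distinct cells if its first agent listens to their first agents and its second agent listens to their second agents. It averages a cell with itself if both its agents listen to both agents of that cell. In either case its agents have in-degree two.

Write each row of $P$ as $\sum_{k=1}^d w_k\mathbf 1_{J_k}^\top$, with nonempty sets $J_k$ and positive weights $w_k\in2^{-r}\mathbb Z$.

- For the rows $\mathsf t_{j,i}$, use at most four singletons.
- For row $\mathsf s$, use $\{\mathsf c\}$ and the set of all $\mathsf t_{j,0}$.
- For every other row, use the binary digits of its entries, so that $d\le r+1$.

Each site is replaced by a gadget with one *output cell*, built in three steps.

1. For each $k$, create a *collector* cell. Both its agents listen to all agents in the output cells of the sites in $J_k$. If $|J_k|>1$, also create a *delayed* cell that averages this collector with itself.
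2. Form a list in which collector $k$ occurs $2^rw_k$ times and its delayed cell occurs $2^rw_k(|J_k|-1)$ times. Keep equal entries adjacent. The list has length $2^r$.
3. Average the list along a complete binary tree of depth $r$, using one cell for identical subtrees. The top cell is the output cell.

Each level of the tree has at most $4d$ distinct subtrees, so a gadget has $O(dr)$ agents. There are $O(n\ell r^2)$ agents in total, and each loop has $O(m)$ agents.

Duplicate the output cells of $\mathsf u_0$ and $\mathsf o$, giving each copy the same incoming neighbors as the original. Let the loop gadgets listen to the copies in place of the originals. The two copies and the output cell of $\mathsf c$ are the *ports*. For $C_0$ large, there are at most $N$ agents. Bring the total to $N$ with agents that listen to both agents of the original output cell of $\mathsf o$.

Let $V_{\rm nc}$ consist of the loop gadgets, the three ports, and the gadget of $\mathsf s$ without its output cell. All other agents form the team. The boundary links are exactly the incoming links of the ports and of the output cell of $\mathsf s$. There are 16 of them.

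**Lemma 4.** This digraph satisfies Assumption 1, and $\gamma\ge16/(r+1)^2$.

*Proof.* Fix $\lambda$ with $\operatorname{Re}\lambda<2$, and put $z=2/(2-\lambda)$. Consider numbers $x_i$ that satisfy

$$
(d_i-\lambda)x_i=\sum_{j\in\mathcal N_i}x_j \tag{5}
$$

at the agents of a gadget. The *value* of a cell is the mean of its two numbers. Let $\upsilon_j$ be the value of the output cell of site $j$.

An averaging cell has value $z$ times the mean of its two input values. The collector of $J$ has value $2(2|J|-\lambda)^{-1}\sum_{j\in J}\upsilon_j$. The delayed cell cancels the dependence on $|J|$, because

$$
\big(1+(|J|-1)z\big)\frac{2}{2|J|-\lambda}=z .
$$

The gadget of site $i$ therefore gives

$$
\upsilon_i=z^{r+1}(P\upsilon)_i . \tag{6}
$$

Now let $Lx=\lambda x$. Copies have the same values as their originals, so (6) holds at all sites. If $\upsilon=0$, then $x$ vanishes on the collectors, and then on all agents, since every $d_i\ge2$. Thus $x\mapsto\upsilon$ is injective. For $\lambda=0$ this gives $\dim\ker L=1$.

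For an eigenvalue $\lambda\ne0$, (6) shows that $(1-\lambda/2)^{r+1}$ is an eigenvalue of $P$. If it equals one, then

$$
\operatorname{Re}\lambda\ge4\sin^2\frac{\pi}{r+1}\ge\frac{16}{(r+1)^2}.
$$

Otherwise $\operatorname{Re}\lambda\ge2(1-2^{-1/(r+1)})\ge1/(r+1)\ge16/(r+1)^2$. ∎

### B. Slow Modes That Few Links Cannot Remove

Put $\omega(\lambda)=\theta^{-\ell}(1-\lambda/2)^m$. The equation $\omega=\varepsilon_j$ has the simple root

$$
\lambda_j=2(1-e^{-\tau_j/m})\in(0,2),\qquad \tau_j=-\ln(\theta^\ell\varepsilon_j).
$$

Write $\lambda_*=\lambda_1$. We have $1\le\tau_1\le r$ and $0\le\tau_1-\tau_j\le H^{-5}$. By concavity of $1-e^{-\tau/m}$,

$$
\lambda_*\le2/\ell,\qquad 0\le\lambda_*-\lambda_j\le N^{-5}\lambda_* . \tag{7}
$$

**Lemma 5.** Let $W\subseteq V_{\rm nc}$ be nonempty. Let $\Delta$ be a complex matrix of $2\times2$ blocks that vanishes outside $W\times W$. Suppose that $\mathcal M=L_{\rm nc}\otimes\Gamma+\Delta$ has no eigenvalue in the disk

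$$
|\lambda-\lambda_*|\le8N^{-4}\lambda_* . \tag{8}
$$

Then $|W|=\Omega(n/m)$, with an absolute implied constant.

*Proof.* Let $U$ be the set of loops that do not meet $W$. Let $\mathcal K$ be the set of agents of $V_{\rm nc}$ outside these loops. Then $D:=2|\mathcal K|+6m=O(|W|m)$. It suffices to prove

$$
2D\ge n/4-|W|. \tag{9}
$$

Since $|U|\ge n-|W|$, we may assume that $D<|U|$.

*Step 1: one loop.* Let $L_j$ be the principal submatrix of $L$ on loop $j$, and let $N_j\ge m$ be its order. Fix the port values and solve (5) in this loop. By (6), the value $\upsilon$ of the output cell of $\mathsf t_{j,0}$ satisfies

$$
(1-\varepsilon_j/\omega)\,\upsilon=\varphi_0+\varepsilon_j\varphi_1 .
$$

Here $\varphi_0,\varphi_1$ are linear forms in the port values. They do not depend on $j$, and their coefficients are polynomials of degree at most $\ell$ in $z^{r+1}$. Equivalently,

$$
\upsilon=\frac{\omega\varphi_0+\omega^2\varphi_1}{\omega-\varepsilon_j}-\omega\varphi_1, \tag{10}
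$$

and the coefficients of $\omega\varphi_0,\omega\varphi_1$ are polynomials in $\lambda$ of degree at most $m$.

All in-degrees in the loop equal two, and deleting this output cell makes the loop acyclic. The Schur complement of $L_j-\lambda I$ on the cell is $(2-\lambda)\big(I-\frac{\varepsilon_j}{2\omega}\mathbf 1\mathbf 1^\top\big)$. Hence

$$
\det(L_j-\lambda I)=(2-\lambda)^{N_j}(1-\varepsilon_j/\omega). \tag{11}
$$

*Step 2: the characteristic polynomial.* The only outside agents that listen to a loop are the two agents of one collector of $\mathsf s$. Let $\mathbf e$ be their indicator vector. Put

$$
g=\sum_{j\in U}\frac1{\omega-\varepsilon_j},\qquad g_2=\sum_{j\in U}\frac1{(\omega-\varepsilon_j)^2}.
$$

Write $L_{\mathcal Kj}$ and $L_{j\mathcal K}$ for the blocks of $L$ between $\mathcal K$ and loop $j$. By (10),

$$
S(\lambda):=\sum_{j\in U}L_{\mathcal Kj}(L_j-\lambda I)^{-1}L_{j\mathcal K}=\mathbf e\,(\psi_0+g\psi_1)^\top,
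$$

where $\psi_0,\psi_1$ are polynomial vectors of degree at most $2m$. Since $\Gamma_0^2=0$, eliminating the loops in $U$ from $\mathcal M-\lambda I$ leaves

$$
\mathcal M_{\mathcal K}-\lambda I-S\otimes\Gamma+\lambda S'\otimes\Gamma_0 . \tag{12}
$$

Note that $g'=-\omega'g_2$. The last two terms of (12) have their columns in the plane $\mathbf e\otimes\mathbb C^2$. The terms containing $g_2$ have their columns in the line $\mathbf e\otimes\operatorname{range}\Gamma_0$. After constant row operations, these terms therefore occupy two rows, and only one of those rows contains $g_2$. Their coefficients have degree at most $3m$. The determinant of (12) is thus

$$
c_0+c_1g+c_2g^2+c_3g_2+c_4gg_2,
$$

with polynomials $c_i$ of degree at most $D$.

We have $\det(L_j\otimes\Gamma-\lambda I)=\det(L_j-\lambda I)^2$. By (11), $\det(\mathcal M-\lambda I)$ is the product of a nonzero constant, a nonnegative power of $2-\lambda$, and

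$$
\chi=(c_0+c_1g+c_2g^2+c_3g_2+c_4gg_2)\prod_{j\in U}(\omega-\varepsilon_j)^2 .
$$

For $j\in U$, the function $gg_2$ has a triple pole at $\lambda_j$, while $\chi$ has no pole there. So $c_4(\lambda_j)=0$. As $D<|U|$, we get $c_4=0$. Hence $\chi$ is a polynomial of degree at most $2N$ with no zero in (8). Moreover,

$$
\chi(\lambda_j)=(c_2+c_3)(\lambda_j)\,G_j^2,\qquad G_j=\prod_{i\in U\setminus\{j\}}|\varepsilon_j-\varepsilon_i|\qquad(j\in U). \tag{13}
$$

*Step 3: oscillation.* By (7) and (8), the modulus of each linear factor of $\chi$ changes by a relative amount of at most $1/(8N)$ between $\lambda_*$ and $\lambda_j$. Thus $|\chi(\lambda_j)/\chi(\lambda_*)|\in[3/4,e^{1/4}]$. Any two of the numbers $|\chi(\lambda_j)|$ are therefore within a factor two.

At least $n/4-|W|$ groups have all four loops in $U$. In such a group, compare the *middle* point, with offset $H$, with the two *end* points, with offsets $0$ and $2H$. Measure distances in units of $\eta^2$.

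The factors of $G_j$ from within the group have product $H^2$ at the middle and at least $H^3$ at either end. Every other factor is at least $H^2-H$ at the middle and changes by $H$ at an end. Hence

$$
G_{\rm end}/G_{\rm mid}\ge H\big(1-1/(H-1)\big)^n\ge H/2 .
$$

By (13), $|c_2+c_3|^2$ is strictly larger at the middle $\lambda_j$ than at both ends. On the real line, this function is a real polynomial of degree at most $2D$. The groups occupy disjoint intervals, and each such group supplies a critical point. This proves (9). ∎

### C. From an Uncertain Time Constant to Constant Gains

Set $c=1/(6\lambda_*)$. Consider an LTI attack, and let $W$ be the set of endpoints of compromised links that lie in $V_{\rm nc}$. For $i\in V_{\rm nc}$, put $\varrho_i=\sum_{j\in\mathcal N_i}(\xi_{ji}-\xi_i)$. With zero attacker state and no added signal, the Laplace transforms satisfy

$$
(I\otimes\Gamma)\,\tilde\varrho(s)=-\mathcal M(s)\,\tilde\xi(s),\qquad \mathcal M(s)=L_{\rm nc}\otimes\Gamma+\Delta(s).
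$$

The matrix $\Delta(s)$ is proper rational, vanishes outside $W\times W$, and does not depend on $T$. Call $s$ *regular* if it is not a pole of $\Delta$.

**Lemma 6.** Let $N$ exceed a sufficiently large absolute constant. Suppose that all residuals in $V_{\rm nc}$ are bounded for every model (2) and every initial state. Then, for some regular $s$, the matrix $\mathcal M(s)$ has no eigenvalue in the disk (8).

*Proof.* Subtracting the solution with $\xi(0)=0$ removes the initial state of the attacker and any added signal. Since $\varrho$ is bounded, $\tilde\varrho$ is holomorphic for $\operatorname{Re}s>0$. By (3),

$$
\tilde\xi(s)=\frac{T\xi(0)+3c(I\otimes\Gamma)\tilde\varrho(s)}{Ts-1}=\big((Ts-1)I+3c\mathcal M(s)\big)^{-1}T\xi(0).
$$

The first expression has no pole in $\mathbb D=\{s:|s-1/2|<1/4\}$, and $\xi(0)$ is arbitrary. Hence $(Ts-1)I+3c\mathcal M(s)$ is invertible at every regular $s\in\mathbb D$. This holds for all $|T-1|\le1/N$. Every eigenvalue $\lambda$ of $\mathcal M(s)$ therefore satisfies

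$$
v(\lambda,s):=N\Big(\frac{1-\lambda/(2\lambda_*)}{s}-1\Big)\notin[-1,1].
$$

The map $\Phi(\zeta)=(\zeta^2+1)/(\zeta^2-1)$ sends the right half-plane conformally onto the complement of $[-1,1]$ in the Riemann sphere. Let $\Psi$ be its inverse. For real $y$, define

$$
f(s)=\sum_{\lambda}\frac1{\Psi(v(\lambda,s))-\mathrm iy},
$$

where the sum runs over the at most $2N$ eigenvalues of $\mathcal M(s)$, with multiplicity. The function $f$ is the trace of a holomorphic function of a holomorphic matrix, so it is holomorphic at regular points of $\mathbb D$. Each term has positive real part. The finitely many singularities are therefore removable, and $\operatorname{Re}f$ is a positive harmonic function on $\mathbb D$.

Fix a regular $s_0$ with $|s_0-1/2|\le1/8$. Since $2N$ intervals of length $2/(5N)$ cannot cover $[1,2]$, we can choose $y\in[1,2]$ so that all denominators at $s_0$ have modulus at least $1/(5N)$. Then $|f(s_0)|\le10N^2$. Harnack's inequality gives

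$$
\operatorname{Re}f(s)\le90N^2\qquad\text{for }|s-1/2|\le1/8. \tag{14}
$$

Choose $\delta\in[1/(400N^2),1/(200N^2)]$ so that, with $\zeta=\delta+\mathrm iy$, the point

$$
s_1=\frac1{2(1+\Phi(\zeta)/N)}
$$

is regular. We have $\Phi(\mathrm iy)\in[0,3/5]$ and $|\Phi'(\mathrm iy)|\ge8/25$. For large $N$, it follows that $|s_1-1/2|\le1/8$ and $|\Phi'(\zeta)|\ge1/4$. By construction, $v(\lambda_*,s_1)=\Phi(\zeta)$.

Suppose that $\mathcal M(s_1)$ has an eigenvalue $\lambda$ in (8). Then

$$
|v(\lambda,s_1)-\Phi(\zeta)|=\frac{N|\lambda-\lambda_*|}{2\lambda_*|s_1|}\le11N^{-3}<\delta/32 .
$$

By Koebe's quarter theorem, the image under $\Phi$ of the disk of radius $\delta/2$ about $\zeta$ contains the disk of radius $\delta/32$ about $\Phi(\zeta)$. Thus $\Psi(v(\lambda,s_1))-\mathrm iy$ lies within $\delta/2$ of $\delta$. Its reciprocal has real part at least $2/(3\delta)>90N^2$. This contradicts (14), so $s_1$ has the required property. ∎

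*Proof of Theorem 3.* Lemma 4 gives Assumption 1. By (7) and Lemma 4,

$$
c\ge\ell/12\ge\mu(r+1)^2/12\ge\mu/(2\gamma),
$$

so Assumption 2 holds for all models (2).

Suppose that an LTI attack on $k$ links keeps the residuals in $V_{\rm nc}$ bounded for all these models and all initial states. Apply Lemma 5 to the matrix $\mathcal M(s)$ supplied by Lemma 6. This gives $2k\ge|W|=\Omega(n/m)$, and (4) completes the proof. ∎

**Corollary 1.** For a given digraph and team, consider the least number of non-boundary links with which one LTI attack conceals the team for all models satisfying Assumption 2. The attack may depend on the message dimensions. Let $k(N,\mu)$ be the maximum of this number over all teams and all $N$-agent digraphs satisfying Assumption 1. For $N\ge\kappa_0\mu^2\log^7N$,

$$
\frac{\kappa_1N}{\mu^2\log^7N}-16\ \le\ k(N,\mu)\ \le\ \frac{36N}{\mu}+4 .
$$

In particular, $k(N,\mu)=N^{1-o(1)}$ whenever $\mu=N^{o(1)}$.

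*Proof.* Concealment implies bounded residuals in $V_{\rm nc}$. Apply Theorems 2 and 3. ∎

## VI. Numerical Case Study

Theorem 3 is asymptotic and its constants are large. Two small examples, computed exactly, illustrate the role of roots.

Consider first the six-agent network of [1], with $V_{\rm a}=\{4,5,6\}$ and $\gamma=(3-\sqrt5)/2$. The team contains no root. The attack of Theorem 1 reads $\xi_2$ and $\xi_3$ on the links $2\to4$ and $3\to5$, and delivers $(\xi_2+\xi_3)/2$ on the link $4\to3$. The reduced matrix

$$
X=\begin{bmatrix}1&-1&0\\-1&1&0\\-1&-1/2&3/2\end{bmatrix}
$$

has eigenvalues $0$, $3/2$ and $2$. For every model satisfying Assumption 2, one average thus replaces the simulation of three agents and their observers.

Now consider four agents with $\mathcal N_1=\{2\}$, $\mathcal N_2=\{3,4\}$, $\mathcal N_3=\{1,2\}$ and $\mathcal N_4=\{3\}$. Every agent is a root, and $L$ has eigenvalues $0,2,2,2$. For $V_{\rm a}=\{2\}$, the reduced matrix again has eigenvalues $0$, $3/2$ and $2$, so here the gap decreases. The design $A=B=C=1$, $K=F=5/2$, $c=1/4$ satisfies Assumption 2 with $\mu=1$. Under the attack of Theorem 1, it has an unstable disagreement mode with exponent $1-\frac14\cdot\frac32\cdot\frac52=\frac1{16}$.

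## VII. Conclusion

This paper has studied how far the model knowledge in quasi-covert cyber attacks can be removed, for LTI adversaries and Riccati-based protocols. For teams without roots and for undirected graphs, it can be removed at no cost. For general digraphs with a spanning tree and a fixed gain margin, the worst-case cost is $N^{1-o(1)}$ links. This cost already arises for a team with 16 boundary links and an uncertainty of $1/N$ in the time constant of unstable scalar agents.

The dependence on the margin is not settled: up to logarithmic factors, our bounds are $N/\mu^2$ and $N/\mu$. It also remains to determine whether a nearly linear lower bound holds for graphs of bounded degree or for marginally stable agents.

## References

[1] M. Taheri, K. Khorasani, I. Shames, and N. Meskin, "Undetectable cyber attacks on communication links in multi-agent cyber-physical systems," arXiv:2009.06173, 2020.

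[2] H. Zhang, F. L. Lewis, and A. Das, "Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback," *IEEE Trans. Autom. Control*, vol. 56, no. 8, 2011.

[3] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[4] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Syst. Mag.*, vol. 35, no. 1, 2015.

[5] S. Weerakkody, X. Liu, S. H. Son, and B. Sinopoli, "A graph theoretic characterization of perfect attackability and detection in distributed control systems," arXiv:1510.04712, 2015.

[6] J. Milošević, A. Teixeira, K. H. Johansson, and H. Sandberg, "Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement," *IEEE Trans. Autom. Control*, vol. 65, no. 9, 2020.

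[7] V. Mattos, A. Bhaya, D. S. Menasche, and A. O. de Sá, "Iterative behavioral identification for covert misappropriation attacks," arXiv:2610.32662, 2026.

[8] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, 2013.

[9] T. Sugiyama and K. Sato, "Kron reduction and effective resistance of directed graphs," arXiv:2202.12560, 2022.

[10] L. Avena and A. Gaudillière, "Random spanning forests, Markov matrix spectra and well distributed points," arXiv:1310.1723, 2013.

[11] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

[12] J. P. Pade and T. Pereira, "Improving the network structure can lead to functional failures," arXiv:1408.4684, 2014.

[13] M. Boyle and D. Handelman, "The spectra of nonnegative matrices via symbolic dynamics," *Ann. of Math.*, vol. 133, 1991.

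[14] A. Brauer, "Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices," *Duke Math. J.*, vol. 19, 1952.

[15] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[16] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, no. 1, 1980.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[18] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.
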